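\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE Periodic Event-Triggered Synchronization of Linear Agents with Large Delays: Tight Transient Bounds and Exact Size-Independent Delay Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unstable agents drift apart while their messages are in transit, so communication delays limit how closely they can be kept together. This paper determines that limit and gives a periodic event-triggered protocol that meets it. The agents are identical linear systems of order $n$ whose sampled dynamics are controllable. The graph is fixed and has a spanning tree, packets are time-stamped, and the time-varying delays have a known bound $d$ of any size. We bound from below, at each time instant, the worst-case amplification of disagreement under every deterministic protocol, linear or not, that leaves synchronized agents uncontrolled. Without disturbances, and with weights designed from the graph, the proposed protocol attains this bound outside the $n$ sampling periods that follow each multiple of $d$. It meets the bound at all times up to a lag of $n$ samples and a factor independent of the graph and the delay, and it synchronizes the agents exactly with finitely many transmissions. For every family of graphs we then find the exact range of delays for which exponential synchronization is possible with constants independent of the network size. For undirected graphs with Laplacian eigenratio at most $\kappa$ and agents with growth rate $a\geq0$, this range is $e^{ad}<(\sqrt\kappa+1)/(\sqrt\kappa-1)$.
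\end{abstract}

\section{Introduction}

Agents that cooperate over a digital network sense, actuate and transmit at discrete instants, and their messages arrive late. Event-triggered control reduces traffic by letting an agent transmit only when the information held by the others has become inaccurate; see \cite{Nowzari} for a survey. In periodic event-triggered control \cite{Heemels}, this test is itself made only at periodic instants.

Garcia, Cao and Casbeer \cite{GCC} combined periodic event-triggering with discrete-time models of neighboring agents. Their main result, \cite[Theorem 3]{GCC}, gives a bounded consensus error for controllable linear agents on a connected undirected graph, with time-stamped packets and delays bounded by $d$. To keep the inter-event times above $d$, the threshold, and with it the error bound, has to grow with the initial disagreement. The theorem also requires
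\begin{align}
\int_0^d\|e^{As}BF\|\,ds<\frac{\lambda_2}{\sqrt{N_iN(N-1)}},\label{eq:old}
\end{align}
where $(A,B)$ is the agent model, $F$ is the feedback gain, $N$ is the number of agents, $N_i$ is the degree of agent $i$, and $\lambda_2$ is the algebraic connectivity. For a fixed gain this forces $d=O(N^{-1/2})$, and $d=O(1/N)$ when the degrees are bounded.

Asymptotic event-triggered consensus with delays below a maximum allowable value was obtained in \cite{GCWC} and \cite{Dolk}, and a periodic dissipativity-based design with delays is given in \cite{Scheres}. Delay limits of unstable agents have been studied for particular classes of linear protocols \cite{Qi}, \cite{Ma}. Arbitrarily large delays are covered by a sufficient condition for first-order agents in \cite{Wang}, and constant delays on acyclic leader-following graphs are compensated exactly in \cite{Fang}. The loss of stability of linear protocols in growing networks, and the role of expander graphs in avoiding it, are analyzed in \cite{Tegling}.

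With time stamps and an exact model, tolerating a large delay is easy in principle: the state of one agent can be relayed to all the others, which predict it and track it. However, unstable agents separate exponentially while they wait. The question is therefore how small the disagreement can be kept during the whole evolution. To our knowledge, it has not been answered for general protocols. The present paper makes three contributions, for agents whose sampled dynamics are controllable.
\begin{enumerate}
\item \emph{A limit for all protocols.} On every graph, the amplification of disagreement at time $t$ is at least $\|e^{At}\|\gamma_{\lfloor t/d\rfloor}$, where $\gamma_r$ is the value of a semidefinite program that depends only on the graph. This holds for all deterministic protocols that leave synchronized agents uncontrolled (Theorem~\ref{th:lower}).
\item \emph{An event-triggered protocol that meets the limit.} It works for every delay bound and every graph with a spanning tree. Condition \eqref{eq:old} is removed, and the thresholds are free. Without disturbances, and for suitable weights and thresholds, synchronization is exact in finite time and the limit is met up to a fixed factor and lag (Theorem~\ref{th:main}, the main result).
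\item \emph{Exact delay margins.} For every family of graphs we give a necessary and sufficient condition on $d$ for exponential synchronization with size-independent constants. We evaluate it for a given eigenratio and for non-bipartite Ramanujan graphs (Theorems~\ref{th:margin} and~\ref{th:values}).
\end{enumerate}
The optimal weights are computed off-line from the graph, and they require packets to be relayed. For undirected graphs we also give a version that uses only $N$ and bounds on the Laplacian eigenvalues, as the design in \cite{GCC} does, and at most two vectors per transmission.

Several ideas come from earlier work. The decoupled models and the propagation of delayed measurements are those of \cite{GCC}. Separating agreement on a reference from local tracking goes back to \cite{Scardovi} and \cite{Wieland}. The lower bound is related to Radner's theorem on Gaussian teams \cite{Radner} and to its minimax version \cite{Gattami}. Here the cost ignores common motion, and the constraint on the protocol concerns a set of initial states of measure zero. We deal with this by an indistinguishability chain, a standard device in distributed computing \cite{Fugger}. Chebyshev acceleration is classical, and its optimal order $\sqrt\kappa$ in distributed optimization is shown in \cite{Scaman}. The ratio $(\sqrt\kappa+1)/(\sqrt\kappa-1)$ also appears in consensusability conditions for linear dynamic protocols \cite{Gu} and in diameter bounds \cite{CFM}.

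Section~\ref{sec:pre} states the problem, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:protocol} presents the protocol and the main theorem. Delay margins are derived in Section~\ref{sec:margin}. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$, $N\geq2$, where an edge $(j,i)$ means that $i$ receives the broadcasts of $j$. Let $\mathcal B_r(i)$ be the set of nodes, including $i$, from which $i$ can be reached along at most $r$ edges. The \emph{radius} $R$ is the least $r$ such that $\bigcap_i\mathcal B_r(i)\neq\emptyset$. It is finite exactly when $\mathcal G$ has a spanning tree. For a connected undirected graph, $\mathcal A$ is the $0$--$1$ adjacency matrix and $\mathcal L$ is the Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$. Its \emph{eigenratio} is $\lambda_N/\lambda_2$.

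We use the Euclidean norm and the induced matrix norm, and write $s_+=\max\{s,0\}$. Let $\one$ be the vector of ones and $\Pi=I_N-\frac1N\one\one^T$. The \emph{disagreement} of $x=[x_1^T\dots x_N^T]^T$, $x_i\in\mathbb R^n$, is
\[
D(x)=\|(\Pi\otimes I_n)x\|.
\]
It satisfies $\|x_i-x_j\|\leq\sqrt2D(x)$ for all $i,j$. If $M\one$ is a multiple of $\one$, then $\Pi M=\Pi M\Pi$, so for every $H\in\mathbb R^{n\times n}$
\begin{align}
D\big((M\otimes H)x\big)\leq\|\Pi M\|\,\|H\|\,D(x).\label{eq:kron}
\end{align}
Define
\begin{align}
\mathcal M_r=\{M\in\mathbb R^{N\times N}:M\one=\one,\ M_{ij}=0\text{ if }j\notin\mathcal B_r(i)\},\qquad
\gamma_r=\min_{M\in\mathcal M_r}\|\Pi M\|.\label{eq:gamma}
\end{align}
The minimum is attained because $\Pi\mathcal M_r$ is an affine subspace. Computing it is a semidefinite program.

\begin{lemma}\label{lm:gamma}
The numbers $\gamma_r$ have the following properties.
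\begin{enumerate}
\item[(a)] $1=\gamma_0\geq\gamma_1\geq\cdots$ and $\gamma_{r+l}\leq\gamma_r\gamma_l$. Also, $\gamma_r=0$ if and only if $r\geq R$.
\item[(b)] Let $U$ be a nonempty set of nodes. If at least $s$ nodes satisfy $\mathcal B_r(i)\subseteq U$ and at least $s$ nodes satisfy $\mathcal B_r(i)\cap U=\emptyset$, then $\gamma_r^2\geq s/(2|U|)$.
\end{enumerate}
\end{lemma}

The proof is given in the Appendix.

\subsection{Problem Statement}
The agents share the sampling instants $t_\mu=\mu h$ and obey
\begin{align}
\dot x_i(t)=Ax_i(t)+Bu_i(t_\mu)+w_i(t),\qquad t\in[t_\mu,t_{\mu+1}),\label{eq:agents}
\end{align}
where $x_i\in\mathbb R^n$. The stacked disturbance $w$ is measurable and satisfies $\|w(t)\|\leq\bar w$. The model of \cite{GCC} is the case $w=0$. Agent $i$ measures its own state at the sampling instants.

Put $G=e^{Ah}$ and $E=\int_0^he^{As}B\,ds$. For the design we assume that $(G,E)$ is controllable. This holds if $(A,B)$ is controllable and no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\sqrt{-1}/h$ \cite{Kalman}. Thus, for controllable agents, only a discrete set of periods is excluded, and all small periods are allowed.

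Packets carry the label of their source and a time stamp. Each packet arrives after a delay in $[0,d]$, which may depend on the link and on time. The bound $d=ph$ is known, and $p\geq1$ is an arbitrary integer. A packet arriving at a sampling instant can be used at that instant.

A deterministic protocol is called \emph{admissible} if it has the following two properties when $w=0$ and all delays equal $d$.
\begin{enumerate}
\item[(P1)] For each $t$, the state $x_i(t)$ is a Borel function of the states $x_j(0)$, $j\in\mathcal B_{\lfloor t/d\rfloor}(i)$.
\item[(P2)] If $x_1(0)=\dots=x_N(0)$, then $x_i(t)=e^{At}x_1(0)$ for all $i$ and $t$.
\end{enumerate}
Property (P1) says that information needs time $d$ to cross an edge. Property (P2) says that synchronized agents are left alone. It excludes the trivial solution in which each agent drives itself to zero. An admissible protocol may be nonlinear, discontinuous and time-varying. It may use the whole graph, unlimited memory, and continuous transmission of messages of any size.

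\section{Consensus with Unrestricted Communication}\label{sec:lower}

This section identifies the disagreement that the delay alone makes unavoidable. Define
\begin{align}
\Gamma(t)=\|e^{At}\|\,\gamma_{\lfloor t/d\rfloor}.\label{eq:Gamma}
\end{align}

\begin{theorem}\label{th:lower}
Consider an admissible protocol, with $w=0$ and all delays equal to $d$. Fix $t\geq0$. If constants $K,b\geq0$ satisfy
\begin{align}
D(x(t))\leq K\,D(x(0))+b\qquad\text{for every }x(0),\label{eq:gain}
\end{align}
then $K\geq\Gamma(t)$.
\end{theorem}

\textit{Proof}. Let $r=\lfloor t/d\rfloor$. We may assume $\gamma_r>0$, so that $r<R$.

\emph{Step 1: reduction to scalars.} Choose unit vectors $\alpha,\omega$ with $\omega^Te^{At}\alpha=\|e^{At}\|$, and fix $\rho>0$. For $\xi\in\mathbb R^N$, start the agents at $x(0)=\rho\,\xi\otimes\alpha$ and put
\[
f_i(\xi)=\frac{\omega^Tx_i(t)}{\rho\|e^{At}\|}.
\]
Then $f_i$ depends only on the entries $\xi_j$ with $j\in\mathcal B_r(i)$. Moreover, $f(c\one)=c\one$ for all $c\in\mathbb R$, and
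\begin{align}
\|\Pi f(\xi)\|\leq K'\|\Pi\xi\|+b',\qquad K'=\frac{K}{\|e^{At}\|},\quad b'=\frac{b}{\rho\|e^{At}\|}.\label{eq:f}
\end{align}
It suffices to prove $\gamma_r\leq K'+b'$ and then let $\rho\to\infty$.

\emph{Step 2: a bound that is uniform in the mean.} Let $\bar\xi$ be the mean of the entries of $\xi$. Pass from $\xi^0=\bar\xi\one$ to $\xi^N=\xi$ by changing entry $j$ from $\bar\xi$ to $\xi_j$ at step $j$. Each intermediate vector satisfies
\[
\|\Pi\xi^j\|\leq\|\xi^j-\bar\xi\one\|\leq\|\Pi\xi\|.
\]
By \eqref{eq:f}, any two entries of $f(\xi^j)$ differ by at most $\epsilon=2(K'\|\Pi\xi\|+b')$. Since $r<R$, for each $j$ there is an $i$ with $j\notin\mathcal B_r(i)$, and for this $i$ we have $f_i(\xi^j)=f_i(\xi^{j-1})$. Hence every entry of $f$ changes by at most $2\epsilon$ per step. As $f(\xi^0)=\bar\xi\one$,
\begin{align}
|f_i(\xi)-\xi_i|\leq2N\epsilon+\|\Pi\xi\|\leq C_1(1+\|\Pi\xi\|)\label{eq:chain}
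\end{align}
for all $i$, with $C_1$ independent of $\xi$.

\emph{Step 3: duality.} The affine space $\Pi\mathcal M_r$ is at distance $\gamma_r$ from zero. The dual of the induced norm is the nuclear norm, the sum of the singular values. By the Hahn--Banach theorem, there is a matrix $Y$ of nuclear norm at most one with $\operatorname{tr}(Y^T\Pi M)=\gamma_r$ for all $M\in\mathcal M_r$. Since $\Pi M=\Pi M\Pi$, we may replace $Y$ by $\Pi Y\Pi$. Then
\[
\operatorname{tr}(Y^TM)=\gamma_r\qquad\text{for all }M\in\mathcal M_r.
\]
Apply this to $I_N$, and to the matrix obtained from $I_N$ by moving the unit entry of row $i$ to a column $j\in\mathcal B_r(i)$. We obtain
\begin{align}
\operatorname{tr}Y=\gamma_r,\qquad Y_{ij}=Y_{ii}\quad\text{for }j\in\mathcal B_r(i).\label{eq:dual}
\end{align}
The singular value decomposition gives $Y=Y_1Y_2^T$, where $Y_1$ and $Y_2$ have Frobenius norm at most one and columns orthogonal to $\one$.

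\emph{Step 4: Gaussian initial states.} Let $\nu$ be a standard Gaussian vector, and set $\zeta=Y_1\nu$ and $v=Y_2\nu$. Then $\zeta^T\one=0$, $\mathbb E\,\zeta v^T=Y$, $\mathbb E\|\zeta\|^2\leq1$ and $\mathbb E\|v\|^2\leq1$. By \eqref{eq:f} and the Cauchy--Schwarz inequality,
\begin{align}
\mathbb E\,\zeta^Tf(v+c\one)\leq K'+b'\qquad\text{for every }c\in\mathbb R.\label{eq:test}
\end{align}
Let $\delta_i(\xi)=(\xi_j-\xi_i)_{j\in\mathcal B_r(i)}$. By locality, $f_i(\xi)=\xi_i+\psi_i(\xi_i,\delta_i(\xi))$ for a Borel function $\psi_i$. The first identity in \eqref{eq:dual} gives
\begin{align}
\mathbb E\,\zeta^Tf(v+c\one)=\gamma_r+\sum_{i=1}^N\mathbb E\big[\zeta_i\,\psi_i(c+v_i,\delta_i(v))\big].\label{eq:split}
\end{align}
Applying \eqref{eq:chain} to $v+(c-v_i)\one$ shows that $|\psi_i(c,\delta_i(v))|\leq C_1(1+\|v\|)$ for every $c$. In particular, all the expectations exist.

By the second identity in \eqref{eq:dual}, $\zeta_i$ is uncorrelated with $\delta_i(v)$. They are jointly Gaussian, hence independent, so $\mathbb E[\zeta_i\psi_i(c,\delta_i(v))]=0$ for every $c$. Shifting the interval $[-S,S]$ by $v_i$ changes it on a set of length at most $2|v_i|$. Fubini's theorem therefore gives
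\[
\Big|\frac1{2S}\int_{-S}^S\mathbb E\big[\zeta_i\psi_i(c+v_i,\delta_i(v))\big]dc\Big|
\leq\frac{C_1}{S}\,\mathbb E\big[|\zeta_i|\,|v_i|\,(1+\|v\|)\big].
\]
Average \eqref{eq:test} and \eqref{eq:split} over $c\in[-S,S]$ and let $S\to\infty$. The result is $\gamma_r\leq K'+b'$. $\bullet$

\textit{Remark}. The constant $b$ is arbitrary, so accepting a bounded consensus error does not lower the limit. If the agents know the initial states of their neighbors at time zero, the same proof applies with $r=\lfloor t/d\rfloor+1$.

\section{Decentralized Periodic Event-Triggered Consensus with Large Delays}\label{sec:protocol}

Choose $F$ such that $(G+EF)^n=0$, which is possible by pole placement. Choose an integer $L\geq1$ and weights $M_r\in\mathcal M_r$, $r=0,\dots,L$; necessarily $M_0=I_N$. Time is divided into frames $[k\tau,(k+1)\tau)$, where
\[
\tau=Ld+nh.
\]
Frame $k$ has $L$ transmission slots, at the instants $k\tau+rd$, $r=0,\dots,L-1$. Write $r(s)=\min\{L,\lfloor s/d\rfloor\}$. The protocol has three parts.

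\emph{Events.} Agent $i$ runs a model $y_i(t_{\mu+1})=Gy_i(t_\mu)$ of itself. It triggers an event at time zero. For $k\geq1$, it triggers an event at time $k\tau$ if its model error before the update satisfies
\begin{align}
\|y_i(k\tau)-x_i(k\tau)\|>\eta_k.\label{eq:trigger}
\end{align}
The thresholds $\eta_k\geq0$ are arbitrary, and we put $\eta_0=0$. At an event the agent resets $y_i$ to $x_i$ and creates a packet containing this state.

\emph{Transmissions.} In each slot, an agent broadcasts together all packets of the current frame that it holds and has not yet sent. If there are none, it is silent. For $j\in\mathcal B_L(i)$, agent $i$ forms a model $y_{ji}$ of agent $j$ by propagating with $G$ the newest packet of $j$ that it holds, starting from the time stamp. We set $y_{ii}=y_i$.

\emph{Inputs.} At a sampling instant $t_\mu=k\tau+s$, $0\leq s<\tau$,
\begin{align}
u_i(t_\mu)=F\sum_{j\in\mathcal B_{r(s)}(i)}(M_{r(s)})_{ij}\big(x_i(t_\mu)-y_{ji}(t_\mu)\big).\label{eq:input}
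\end{align}

To state the bounds, define the transition matrix of the local sampled loop,
\[
\Phi(\mu h+s)=\Big(e^{As}+\int_0^se^{As'}BF\,ds'\Big)(G+EF)^\mu,\qquad0\leq s<h.
\]
It vanishes on $[nh,\infty)$. Let $c_A=\max_{0\leq s\leq nh}\|e^{As}\|$, $c_F=\sup_{s\geq0}\|\Phi(s)\|$, and
\begin{align}
C=c_A(1+2nc_F)+c_F,\qquad C_w=(n+1)h\,c_Ac_F.\label{eq:C}
\end{align}
These constants do not depend on the graph, the delay bound or the weights. Finally, take numbers $1=\sigma_0\geq\dots\geq\sigma_L$ with $\|\Pi M_r\|\leq\sigma_r$, and put
\[
\Theta(s)=\|e^{As}\|\sigma_{r(s)},\qquad\theta=\Theta(\tau),\qquad\Theta_M=\sup_{0\leq s\leq\tau}\Theta(s).
\]

\begin{theorem}\label{th:frame}
Let $(G,E)$ be controllable. Protocol \eqref{eq:trigger}--\eqref{eq:input} is admissible. Consecutive transmissions of an agent are at least $d$ apart, and its events are at least $\tau>d$ apart. Write $D_k=D(x(k\tau))$. For all delays in $[0,d]$, all $k\geq0$ and all $s\in[0,\tau]$,
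\begin{align}
D(x(k\tau+s))&\leq C\,\Theta((s-nh)_+)\,(D_k+\sqrt N\eta_k)+C_w\bar w,\label{eq:all}\\
D(x(k\tau+s))&\leq\Theta(s)\,(D_k+\sqrt N\eta_k)+C_w\bar w\qquad\text{if }s-r(s)d\geq nh.\label{eq:settled}
\end{align}
Furthermore, if $\theta<1$ and $\eta_k\leq\eta$ for all $k$, then for all $t\geq0$, with $\theta^0=1$,
\begin{align}
D(x(t))\leq C\Theta_M\Big(\theta^{\lfloor t/\tau\rfloor}D(x(0))+\frac{\sqrt N\eta+2C_w\bar w}{1-\theta}\Big).\label{eq:iss}
\end{align}
\end{theorem}

\textit{Proof}. The spacing of transmissions and events holds by construction.

By induction on $r\leq L$, a packet created by $j$ at time $k'\tau$ is held at time $k'\tau+rd$ by every $i$ with $j\in\mathcal B_r(i)$. Indeed, an agent that holds the packet in a slot has sent it by that slot, and its receivers have it at most $d$ later. Apply this to the latest event of $j$. Every model that appears in \eqref{eq:input} then satisfies $y_{ji}(t_\mu)=y_j(t_\mu)$, whatever the actual delays are.

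Property (P1) holds because information is passed only along edges. If $w=0$ and the initial states agree, all inputs and model errors remain zero. This proves (P2).

Fix a frame $k$. Let $y$ be the stacked vector of the models $y_i(k\tau)$ after the events, and let $e=y-x(k\tau)$. By \eqref{eq:trigger},
\begin{align}
\|e\|\leq\sqrt N\eta_k,\qquad D(y)\leq D_k+\sqrt N\eta_k.\label{eq:e}
\end{align}
Put $z(s)=(M_{r(s)}\otimes e^{As})y$. The rows of $M_{r(s)}$ sum to one, so the input is $u_i=F(x_i-z_i)$. Hence $x-z$ obeys the local sampled loop driven by $w$. It starts at $-e$ and jumps by $-((M_l-M_{l-1})\otimes e^{Ald})y$ at the sampling instants $s=ld$, $l=1,\dots,L$. By superposition,
\begin{align}
x(k\tau+s)=z(s)-(I_N\otimes\Phi(s))e
-\sum_{l=1}^{r(s)}\big((M_l-M_{l-1})\otimes\Phi(s-ld)e^{Ald}\big)y+\chi(s),\label{eq:sol}
\end{align}
where $\chi$ is the response to $w$.

A disturbance evolves freely until the next sampling instant and according to $\Phi$ afterwards. The corresponding kernel has norm at most $c_Ac_F$ and vanishes after $(n+1)h$ time units. Thus $\|\chi(s)\|\leq C_w\bar w$.

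By \eqref{eq:kron}, $D(z(s))\leq\Theta(s)D(y)$. If $s-r(s)d\geq nh$, the second term and the sum in \eqref{eq:sol} vanish. Together with \eqref{eq:e}, this proves \eqref{eq:settled}.

For general $s$, let $s_0=(s-nh)_+$. We have $\Theta(s)\leq c_A\Theta(s_0)$. The term containing $e$ can be nonzero only when $s<nh$, and then $\Theta(s_0)=1$. Its norm is therefore at most $c_F\Theta(s_0)\|e\|$. A term of the sum can be nonzero only when $s_0<ld\leq s$. Since $d\geq h$, there are at most $n$ such indices. Each of them satisfies $l-1\geq r(s_0)$, so
\[
\|\Pi(M_l-M_{l-1})\|\leq2\sigma_{r(s_0)},\qquad
\|\Phi(s-ld)e^{Ald}\|\leq c_Fc_A\|e^{As_0}\|.
\]
Adding these estimates with \eqref{eq:kron} and \eqref{eq:e} gives \eqref{eq:all}.

Taking $s=\tau$ in \eqref{eq:settled} yields $D_{k+1}\leq\theta(D_k+\sqrt N\eta)+C_w\bar w$. Therefore
\[
D_k+\sqrt N\eta\leq\theta^kD_0+\frac{\sqrt N\eta+C_w\bar w}{1-\theta}.
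\]
Substitution in \eqref{eq:all} gives \eqref{eq:iss}, because $C\Theta_M\geq1$. $\bullet$

The main result follows by choosing the optimal weights.

\begin{theorem}\label{th:main}
Let $(G,E)$ be controllable, let the graph have a spanning tree, and let the delay bound $d=ph$ be arbitrary. Use protocol \eqref{eq:trigger}--\eqref{eq:input} with $L=R$ and with minimizers $M_r$ of \eqref{eq:gamma}. The following statements hold for all initial states and all delays in $[0,d]$.
\begin{enumerate}
\item[(a)] If $w=0$ and $\eta_1=0$, then $x_1(t)=\dots=x_N(t)$ for $t\geq Rd+nh$. From that time on all inputs are zero. Each agent transmits at most $2R$ times in total.
\item[(b)] Under the assumptions of (a),
\begin{align}
D(x(t))&\leq C\,\Gamma((t-nh)_+)\,D(x(0))&&\text{for all }t\geq0,\label{eq:opt1}\\
D(x(t))&\leq\Gamma(t)\,D(x(0))&&\text{if }t-d\lfloor t/d\rfloor\geq nh.\label{eq:opt2}
\end{align}
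\item[(c)] For any thresholds $\eta_k\leq\eta$ and any bounded disturbance, with $\Gamma_M=\sup_t\Gamma(t)$,
\[
\|x_i(t)-x_j(t)\|\leq\sqrt2\,C\,\Gamma_M\,(\sqrt N\eta+2C_w\bar w)\qquad\text{for }t\geq Rd+nh.
\]
\end{enumerate}
Furthermore, no admissible protocol guarantees \eqref{eq:opt2} with a factor smaller than $\Gamma(t)$ at any time $t$, and none guarantees synchronization before time $Rd$.
\end{theorem}

\textit{Proof}. Take $\sigma_r=\gamma_r$. By Lemma~\ref{lm:gamma}(a), $\Theta=\Gamma$ and $\theta=0$. Part (c) is then \eqref{eq:iss}.

Let $w=0$. For $t\leq\tau$, inequalities \eqref{eq:opt1} and \eqref{eq:opt2} follow from \eqref{eq:all} and \eqref{eq:settled} with $k=0$. Inequality \eqref{eq:settled} also gives $D(x(\tau))=0$. Since $\eta_1=0$, all the models $y_i$ equal the common state after the events at time $\tau$. The inputs and model errors then remain zero, and no further event occurs. Packets are sent only in the first two frames, which have $2R$ slots. This proves (a) and completes (b).

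The last statement follows from Theorem~\ref{th:lower}, since $\Gamma(t)>0$ for $t<Rd$. $\bullet$

\textit{Remark}. By \eqref{eq:opt1}, the worst-case peak of $D(x(t))/D(x(0))$ is within the factor $C$ of the best possible, on every graph and for every $d$. The thresholds need not depend on the initial states, and their only role is to trade traffic against accuracy. A longer time between transmissions can be prescribed by designing for a larger $d$. The deadbeat gain $F$, and hence $C$, may be large when $h$ is small; input constraints are not considered here.

We now give a version that does not need the graph to be known. Let the graph be connected and undirected. Suppose that $0<\underline\lambda\leq\lambda_2$ and $\lambda_N\leq\bar\lambda$, and put
\begin{align}
\kappa=\bar\lambda/\underline\lambda>1,\qquad
g=g(\kappa)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
W=I_N-\frac{2\mathcal L}{\underline\lambda+\bar\lambda}.\label{eq:g}
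\end{align}
Let $T_r$ be the Chebyshev polynomial of degree $r$, and define
\[
P_r=\frac{T_r\big((\cosh g)W\big)}{\cosh(rg)}.
\]
Since $T_r(\cosh g)=\cosh(rg)$, we have $P_r\in\mathcal M_r$. Also $\cosh g=(\kappa+1)/(\kappa-1)$, so the eigenvalues of $(\cosh g)W$ on $\one^\perp$ lie in $[-1,1]$, where $|T_r|\leq1$. Hence
\begin{align}
\gamma_r\leq\|\Pi P_r\|=\big\|P_r-\tfrac1N\one\one^T\big\|\leq\frac1{\cosh(rg)}.\label{eq:cheb}
\end{align}

\begin{corollary}\label{cor:cheb}
Let $(G,E)$ be controllable, let the graph be connected and undirected, and let $d=ph$ be arbitrary.
\begin{enumerate}
\item[(a)] For any $L$, the protocol with weights $M_r=P_r$ can be implemented from $\underline\lambda$ and $\bar\lambda$ with one vector of $\mathbb R^n$ per transmission. Theorem~\ref{th:frame} applies with $\sigma_r=1/\cosh(rg)$.
\item[(b)] Take $L=\lceil\ln(2N)/g\rceil$ and replace $M_L$ by $\one[1\ 0\cdots0]$. Then two vectors per transmission suffice, and Theorem~\ref{th:frame} applies with $\sigma_L=0$. If $w=0$ and $\eta_1=0$, the agents are synchronized from time $Ld+nh$ on, and each transmits at most $2L$ times.
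\end{enumerate}
\end{corollary}

\textit{Proof}. (a) Let $z^r(t_\mu)=(P_r\otimes I_n)y(t_\mu)$. The input of agent $i$ requires only $x_i$ and $z_i^r$. The Chebyshev recursion gives $z^0=y$, $z^1=(W\otimes I_n)z^0$, and
\[
z^{r+1}=\alpha_r(W\otimes I_n)z^r+(1-\alpha_r)z^{r-1},\qquad
\alpha_r=\frac{2\cosh g\,\cosh(rg)}{\cosh((r+1)g)},\quad r\geq1.
\]
Within a frame, each $z_i^r$ is propagated by $G$. Let agent $i$ and its neighbors keep a model of $z_i^r$ for each $r<L$, also propagated by $G$. In slot $r$, agent $i$ computes $z_i^r$. It broadcasts this vector and resets the model if the frame is the first one or if the vector differs from the model. At most $d$ later its neighbors know $z_i^r$, from the packet or from its absence, and can perform the next step of the recursion. The resulting inputs are exactly \eqref{eq:input}. A frame in which no agent triggers an event has no transmissions.

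(b) We have $\cosh(Lg)>e^{Lg}/2\geq N$. By \eqref{eq:cheb}, all entries of $P_L$ are positive, so $\mathcal B_L(i)$ contains every node; this is the diameter argument of \cite{CFM}. Thus $M_L\in\mathcal M_L$ and $\Pi M_L=0$. To implement $M_L$, only the packets of agent $1$ have to be relayed in addition to the vectors in (a). The last claim is proved as in Theorem~\ref{th:main}(a). $\bullet$

\section{Size-Independent Delay Margins}\label{sec:margin}

On a fixed graph, every delay bound can be tolerated. A margin appears when the guarantee is required to stay the same as the network grows. For a nonempty family $\mathcal F$ of graphs, define
\begin{align}
\bar\gamma_r=\sup_{\mathcal G\in\mathcal F}\gamma_r(\mathcal G),\qquad
g^*(\mathcal F)=\sup_{r\geq1}\frac1r\ln\frac1{\bar\gamma_r}\in[0,\infty].\label{eq:gstar}
\end{align}
Let $a$ be the largest real part of an eigenvalue of $A$.

\begin{theorem}\label{th:margin}
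Let $(G,E)$ be controllable, $a\geq0$, $d=ph$ and $g^*=g^*(\mathcal F)$.
\begin{enumerate}
\item[(a)] Suppose that $0<\beta<g^*/d-a$. There are $L$ and $K$, common to all graphs in $\mathcal F$, such that protocol \eqref{eq:trigger}--\eqref{eq:input}, with minimizers of \eqref{eq:gamma} and thresholds $\eta_k\leq\eta$, satisfies
\begin{align}
D(x(t))\leq K\big(e^{-\beta t}D(x(0))+\sqrt N\eta+\bar w\big)\label{eq:uniform}
\end{align}
for all $t\geq0$, all initial states and all delays in $[0,d]$.
\item[(b)] Suppose that $g^*<\infty$, and fix $t$ and $K$. If every graph in $\mathcal F$ has an admissible protocol satisfying \eqref{eq:gain}, where $b$ may depend on the graph, then $K\geq e^{(a-g^*/d)t}$.
\end{enumerate}
Consequently, without disturbances, admissible protocols can achieve exponential synchronization with constants common to all graphs in $\mathcal F$ if and only if
\begin{align}
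ad<g^*(\mathcal F).\label{eq:margin}
\end{align}
In that case the supremum of the achievable rates is $g^*/d-a$. If $ad>g^*$, no finite $K$ satisfies \eqref{eq:gain} for all times and all graphs in $\mathcal F$.
\end{theorem}

\textit{Proof}. (a) By \eqref{eq:gstar}, there are $r\geq1$ and $\epsilon>0$ with $\bar\gamma_r\leq e^{-(a+\beta+2\epsilon)dr}$. There is also a $c_\epsilon$ with $\|e^{At}\|\leq c_\epsilon e^{(a+\epsilon)t}$ for $t\geq0$. Let $L$ be a multiple of $r$. Lemma~\ref{lm:gamma}(a) gives, on every graph of the family,
\[
\theta e^{\beta\tau}\leq c_\epsilon e^{(a+\beta+\epsilon)nh}e^{-\epsilon Ld}.
\]
Fix $L$ so large that the right side is at most one. Since $\Theta_M\leq\max_{0\leq s\leq\tau}\|e^{As}\|$, inequality \eqref{eq:uniform} follows from \eqref{eq:iss}.

(b) By \eqref{eq:gstar}, $\bar\gamma_r\geq e^{-g^*r}$ for all $r\geq0$. Also, $\|e^{At}\|\geq e^{at}$. Applying Theorem~\ref{th:lower} to every graph of the family gives
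\[
K\geq\|e^{At}\|\,\bar\gamma_{\lfloor t/d\rfloor}\geq e^{(a-g^*/d)t}.
\]
The remaining statements follow from (a) with $\eta=0$, and from (b) as $t\to\infty$. $\bullet$

For $a>0$, the delay margin is therefore $g^*(\mathcal F)/a$. The next theorem evaluates the numerator.

\begin{theorem}\label{th:values}
Consider connected undirected graphs.
\begin{enumerate}
\item[(a)] Let $\kappa>1$, and let $\mathcal F_\kappa$ consist of all graphs with $\lambda_N/\lambda_2\leq\kappa$. Then
\[
e^{-rg(\kappa)}\leq\bar\gamma_r\leq\frac1{\cosh(rg(\kappa))},\qquad
g^*(\mathcal F_\kappa)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
\item[(b)] Let $\mathcal F$ contain arbitrarily large graphs, and let all degrees be at most $\Delta$, where $\Delta\geq3$. Then $g^*(\mathcal F)\leq\frac12\ln(\Delta-1)$. Equality holds for non-bipartite Ramanujan graphs, that is, $\Delta$-regular graphs whose adjacency eigenvalues other than $\Delta$ have modulus at most $2\sqrt{\Delta-1}$.
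\item[(c)] For a family with degrees at most $\Delta$, we have $g^*(\mathcal F)>0$ if and only if $\inf_{\mathcal G\in\mathcal F}\lambda_2>0$.
\end{enumerate}
\end{theorem}

\textit{Proof}. We use the following observation in each part. Suppose that $\bar\gamma_r\geq ce^{-g'r}$ for all $r$, with $c>0$. Then $\bar\gamma_r^{\,l}\geq\bar\gamma_{lr}\geq ce^{-g'lr}$. Letting $l\to\infty$ gives $\bar\gamma_r\geq e^{-g'r}$, and so $g^*\leq g'$.

(a) The upper bound on $\bar\gamma_r$ is \eqref{eq:cheb} with $\underline\lambda=\lambda_2$ and $\bar\lambda=\kappa\lambda_2$. It gives $g^*\geq g(\kappa)$. For every rational $q>e^{2g(\kappa)}$ and every $r$, Lemma~\ref{lm:layers} in the Appendix provides a graph in $\mathcal F_\kappa$ with $\gamma_r^2\geq(q-1)/(2q^{r+1})$. By the observation, $\bar\gamma_r\geq q^{-r/2}$. Now let $q$ decrease to $e^{2g(\kappa)}$.

(b) Counting paths gives $|\mathcal B_r(i)|\leq3(\Delta-1)^r$. A large enough graph thus has two nodes $i,j$ at distance greater than $2r$. Lemma~\ref{lm:gamma}(b), with $U=\mathcal B_r(i)$ and $s=1$, gives $\bar\gamma_r^2\geq(\Delta-1)^{-r}/6$. This proves the inequality.

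The nonzero Laplacian eigenvalues of a non-bipartite Ramanujan graph lie between $(\sqrt{\Delta-1}-1)^2$ and $(\sqrt{\Delta-1}+1)^2$. For these bounds \eqref{eq:g} gives $g=\frac12\ln(\Delta-1)$, and equality follows from \eqref{eq:cheb}.

(c) We may take $\Delta\geq3$. If $\inf\lambda_2>0$, the bound $\lambda_N\leq2\Delta$ places the family inside some $\mathcal F_\kappa$, so $g^*>0$.

Suppose that $\inf\lambda_2=0$, and fix $r$. Cheeger's inequality \cite{Mohar} gives, in each graph, a nonempty set $U$ with $|U|\leq N/2$ that is joined to its complement by at most $\sqrt{2\Delta\lambda_2}\,|U|$ edges. A ball that meets both $U$ and its complement contains one of these edges. The number of nodes with such a ball is at most
\[
3(\Delta-1)^r\sqrt{2\Delta\lambda_2}\,|U|,
\]
which is at most $|U|/2$ when $\lambda_2$ is small enough. Lemma~\ref{lm:gamma}(b) then applies with $s\geq|U|/2$. Hence $\bar\gamma_r\geq1/2$ for every $r$, and $g^*=0$. $\bullet$

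\textit{Remark}. On $\mathcal F_\kappa$ and on the Ramanujan families, the full margin is reached by the protocol of Corollary~\ref{cor:cheb}(a). Indeed, if $(a+\beta)d<g$, then $\theta=\|e^{A\tau}\|/\cosh(Lg)\leq e^{-\beta\tau}$ for large $L$. This protocol sends one vector at a time and needs neither $N$ nor a distinguished agent. On these families, knowledge of the graph, nonlinear feedback and continuous communication cannot enlarge the margin.

\textit{Remark}. On other families the optimal weights do much better than the eigenratio suggests. Take the Cartesian product of each graph of $\mathcal F$ with a fixed path on $l$ nodes. The weights $M\otimes\frac1l\one\one^T$ show that $\gamma_{r+l-1}$ of the product is at most $\gamma_r$ of the original graph. By Lemma~\ref{lm:gamma}(a), $g^*$ does not decrease. Yet the products have $\lambda_2\leq\pi^2/l^2$.

\section{Example}\label{sec:ex}

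We revisit the example of \cite{GCC}, which has four agents on a path, $h=0.002$ seconds, $d=0.014$ seconds, and
\[
A=\begin{bmatrix}0.2&-0.8\\0.26&0.05\end{bmatrix},\qquad
B=\begin{bmatrix}0.7\\-1.1\end{bmatrix}.
\]
Here $a=0.125$ and $R=2$. Optimal weights are
\[
M_1=\frac12\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&1&1&0\\0&0&1&1\end{bmatrix},\qquad
M_2=\frac12\,\one\begin{bmatrix}0&1&1&0\end{bmatrix}.
\]
To check $M_1$, note that $\Pi M_1$ commutes with reflection of the path. Its norm is $1/2$ on even vectors and $1/\sqrt2$ on odd vectors. Conversely, every matrix in $\mathcal M_1$ preserves the first and last entries of $[1\ \ 1\ {-1}\ {-1}]^T$, so $\gamma_1=1/\sqrt2$.

Let $w=0$ and $\eta_1=0$. By Theorem~\ref{th:main}, the agents synchronize exactly after $0.032$ seconds, with at most four transmissions each. No admissible protocol can guarantee this before $0.028$ seconds.

For the gain used in \cite{GCC}, condition \eqref{eq:old} forces $d<0.12$ seconds on this graph. Theorem~\ref{th:main} has no such restriction. The path has eigenratio $\kappa=3+2\sqrt2$, for which $g(\kappa)=\ln(1+\sqrt2)$. Over graphs of every size with at most this eigenratio, the size-independent delay margin of these agents is exactly $8\ln(1+\sqrt2)\approx7.05$ seconds. For growing networks of degree at most six, the largest possible margin is $4\ln5\approx6.44$ seconds. It is attained by the non-bipartite $6$-regular Ramanujan graphs of \cite{LPS}.

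\section{Conclusions}\label{sec:con}

For identical linear agents with delay bound $d$, no admissible protocol can guarantee an amplification of disagreement below $\|e^{At}\|\gamma_{\lfloor t/d\rfloor}$. If the sampled dynamics are controllable and the graph has a spanning tree, a periodic event-triggered protocol meets this limit up to a local tracking transient. Without disturbances, it also synchronizes the agents with finitely many transmissions. Exponential synchronization with constants common to a family of graphs is possible exactly when $ad<g^*$. The results assume a fixed graph, a common clock, an exact model and no packet loss. The corresponding limits without these assumptions are not addressed here.

\section*{Appendix}

\textit{Proof of Lemma~\ref{lm:gamma}}. (a) We have $\mathcal M_0=\{I_N\}$ and $\mathcal M_r\subseteq\mathcal M_{r+1}$. If $M\in\mathcal M_r$ and $M'\in\mathcal M_l$, then $MM'\in\mathcal M_{r+l}$ and $\Pi MM'=(\Pi M)(\Pi M')$. Finally, $\Pi M=0$ means that all rows of $M$ are equal. A common row with sum one and support in every $\mathcal B_r(i)$ exists exactly when $r\geq R$.

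(b) Let $\xi$ be the indicator vector of $U$, and let $M\in\mathcal M_r$. The vector $M\xi$ has at least $s$ entries equal to one and at least $s$ entries equal to zero. If $c$ is its mean, then
\[
\|\Pi M\xi\|^2\geq s\big((1-c)^2+c^2\big)\geq s/2.
\]
The claim follows because $\|\xi\|^2=|U|$. $\bullet$

\begin{lemma}\label{lm:layers}
Let $\kappa>1$ and $r\geq0$, and let $q>e^{2g(\kappa)}$ be rational. There is a connected, undirected, unweighted graph with $\lambda_N/\lambda_2\leq\kappa$ and $\gamma_r^2\geq(q-1)/(2q^{r+1})$.
\end{lemma}

\textit{Proof}. Put $J=2r+1$. Take disjoint layers $V_0,\dots,V_J$ with $|V_k|=\ell q^k$, where $\ell$ is a large integer for which all these sizes are integers. Define a symmetric $N\times N$ matrix $Q$ as follows. Its entries are $q^{-k}$ between $V_k$ and $V_{k+1}$, $1$ on $V_0\times V_0$, $q^{1-J}$ on $V_J\times V_J$, and zero elsewhere. All entries lie in $[0,1]$, and every row sums to $\ell(1+q)$.

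Join each pair of distinct nodes $i,j$ independently with probability $Q_{ij}$. The diagonal of $Q$ cancels in the Laplacian, so
\[
\mathbb E\mathcal L=\ell(1+q)I_N-Q.
\]

The matrix $Q$ vanishes on the vectors that sum to zero on each layer. Their orthogonal complement consists of the vectors with a constant value $f_k$ on each $V_k$. There $Q$ acts by
\[
f_k\mapsto\ell(f_{k-1}+qf_{k+1}),\qquad f_{-1}=f_0,\quad f_{J+1}=f_J.
\]
On the quotient by constant vectors, use the coordinates $\epsilon_k=q^{k/2}(f_k-f_{k-1})$, $k=1,\dots,J$. The action becomes
\[
\epsilon_k\mapsto\ell\sqrt q\,(\epsilon_{k-1}+\epsilon_{k+1}),\qquad\epsilon_0=\epsilon_{J+1}=0.
\]
Hence all eigenvalues of $Q$ on $\one^\perp$ have modulus at most $2\ell\sqrt q$. Those of $\mathbb E\mathcal L$ on $\one^\perp$ lie in $[\ell(\sqrt q-1)^2,\ell(\sqrt q+1)^2]$. The ratio of the endpoints is strictly less than $\kappa$, because $\sqrt q>e^{g(\kappa)}$.

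Let $\ell\to\infty$ with $q$ and $r$ fixed, so that $N=O(\ell)$. By Hoeffding's inequality and a union bound, all degrees are within $\ell^{3/4}$ of their means with probability tending to one. Let $X=\mathcal A-\mathbb E\mathcal A$. A product $X_{ij}X_{jk}X_{kl}X_{li}$ has zero mean unless $i=k$ or $j=l$, so
\[
\mathbb E\|X\|^4\leq\mathbb E\operatorname{tr}X^4\leq2N^3.
\]
It follows that $\|\mathcal L-\mathbb E\mathcal L\|/\ell\to0$ in probability. For large $\ell$, some realization therefore has $\lambda_2>0$ and $\lambda_N/\lambda_2\leq\kappa$.

In this realization, edges join only equal or consecutive layers. Let $U=V_0\cup\dots\cup V_r$. Balls of radius $r$ around nodes of $V_0$ lie in $U$, and those around nodes of $V_J$ avoid $U$. Since $|U|\leq\ell q^{r+1}/(q-1)$, Lemma~\ref{lm:gamma}(b) with $s=\ell$ gives the result. $\bullet$

\end{document}
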